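\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title{\Large\bf A Minimum Principle for Hysteresis-Switched LPV Synthesis
and Its Application to a Gyroscopic System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how far the $\mathcal{L}_2$ gain certified by hybrid linear
parameter-varying (LPV) synthesis, with hysteresis switching and controller
state reset, can be lowered by adding parameter regions. We consider a
continuous plant on a convex parameter set. The Lyapunov matrices of all
regions are expanded in one smooth basis that contains the constants. We show
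that the switching conditions can impose a minimum principle on these
matrices. With $s$ parameters, every basis of at most $s+1$ functions,
including the usual affine one, can lose an arbitrarily large factor against
the best single parameter-dependent quadratic Lyapunov function, whatever the
number, shape and overlap of the regions. One extra scalar variable, shared by
all regions, removes the loss of the affine basis in the limit of many
regions. A basis with translation-invariant span is lossless in this limit if
and only if the span contains a function with a nondegenerate local minimum.
When the optimum is attained smoothly, polynomials of degree $d\ge2$ on $N$
regions lose $O(N^{-d/s})$, and this order is sharp for $s=1$. For a
third-order gyroscopic plant, one region and a matrix of degree two certify
the gain $9$, while affine matrices are infeasible on every hysteresis
covering.
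\end{abstract}

{\bf Keywords:} Switched LPV systems, hysteresis switching, parameter-dependent
Lyapunov functions, lower bounds, LMI conservatism.

\section{Introduction}
\label{sec:intro}

Gain-scheduled controllers for linear parameter-varying (LPV) systems with
bounded parameter rates are usually computed from a parameter-dependent
quadratic Lyapunov function (PDLF) \cite{WuYPB96}. The resulting linear matrix
inequalities (LMIs) have two matrix functions $R(\rho)$ and $S(\rho)$ as
unknowns, and these are expanded in a few basis functions. If the certified
gain is too large, the designer can enlarge the basis or divide the parameter
set into regions.

Switched LPV control takes the second route. Lu and Wu \cite{LuW04} assigned
one PDLF to each of several overlapping regions and required the Lyapunov
function not to increase at a hysteresis switch. Later work optimized the
switching surfaces \cite{JavN14} and treated uncertain scheduling parameters
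\cite{HeASZ17}. Building on the controller resets of \cite{YuaW15}, Wu
\cite{Wu26} recently made the output-feedback problem convex. The magnetic
bearing design in that paper has constant $R_i$ and affine $S_i$ in each
region, and reports better local levels at high speed with four regions than
with two.

For regions that do not overlap, subdivision is well understood. Continuous
piecewise-affine PDLFs were used in \cite{LimH97}, and such splines solve a
strictly feasible one-parameter LMI once the partition is fine enough
\cite{MasKS98}. Oishi \cite{Ois07} proved asymptotic exactness, with an error
bound, for a region-dividing approach to robust semidefinite programs.
Raising the polynomial degree is also asymptotically exact \cite{Bli04}. In
the opposite direction, \cite{MeiDH23} gives certificates that a
poly-quadratic Lyapunov function does not exist. We know of no corresponding
convergence theorem for hysteresis switching, and of no lower bound on the
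loss due to the basis that holds for all coverings.

The spline results might suggest that affine matrices on sufficiently many
overlapping regions lose nothing. This is false. On an overlap $[a,b]$, the
switching conditions require $S_{i+1}-S_i$ to be positive semidefinite at $a$
and negative semidefinite at $b$. If this difference is affine, its slope is
negative semidefinite. The slope of $S$ can therefore only decrease from one
region to the next, however short the overlaps are.

We develop this observation for arbitrary coverings, any number $s$ of
parameters, and any smooth basis that contains the constants and is common to
all regions. Theorem~\ref{thm:basis} gives conditions under which adding
regions recovers the best single-PDLF level. They are necessary and sufficient
for translation-invariant spans, and they show that the least number of basis
functions that suffices for all plants is $s+2$. Theorem~\ref{thm:affine}
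describes what affine matrices achieve on a chain of intervals with short
overlaps. Theorem~\ref{thm:rate} bounds the loss for higher degrees when the
optimum is smooth, with a matching lower bound for $s=1$.
Theorem~\ref{thm:gyro} exhibits a plant, affine in the rotor speed, on which
the parametrization of \cite{Wu26} fails for every covering. All these results
concern the level certified by the LMIs. They are not lower bounds on the true
gain of arbitrary controllers.

Several tools are borrowed. Minima of quadratic Lyapunov functions are
standard for switched systems; see, e.g., \cite{DelLJJ23}. Touching a function
from above by paraboloids comes from the theory of semiconcave functions
\cite{CanS04}, and the use of Sard's theorem to remove degenerate critical
points comes from Morse theory \cite{GuiP74}. The functions
$1,\rho_1,\dots,\rho_s,\|\rho\|^2$ play an analogous role in Korovkin's
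approximation theorem \cite{AltC94}.

We write $\He\{M\}=M+M^T$ and use $\star$ for blocks determined by symmetry.
Inequalities between symmetric matrices, and convexity or concavity of matrix
functions, refer to the semidefinite order. The Euclidean and spectral norms
are denoted by $\|\cdot\|$, and
$\partial_\nu=\sum_k\nu_k\,\partial/\partial\rho_k$. The space $\Pi_d$
consists of the polynomials of total degree at most $d$. A \emph{nondegenerate
minimum} is a point with zero gradient and positive definite Hessian.

Section~\ref{sec:main} states the synthesis problem and proves the general
results. Section~\ref{sec:case} treats the gyroscopic example, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Hybrid LPV Synthesis with Many Regions}
\label{sec:main}

Let $\rho$ range over a compact convex set $\cP\subset{\bf R}^s$ with nonempty
interior, and let $\dot\rho$ range over a compact convex polytope $\cV\ni0$.
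The plant is
\[
\begin{bmatrix}\dot x\\ z\\ y\end{bmatrix}=
\begin{bmatrix}
A(\rho)&B_1(\rho)&B_2(\rho)\\
C_1(\rho)&0&D_{12}(\rho)\\
C_2(\rho)&D_{21}(\rho)&0
\end{bmatrix}
\begin{bmatrix}x\\ w\\ u\end{bmatrix},
\]
under the following assumptions.
\begin{description}
\item[(A1)] The matrices are continuous on $\cP$ and do not depend on the
active region.
\item[(A2)] $(A,B_2,C_2)$ is parameter-dependently stabilizable and detectable.
\item[(A3)] $D_{12}$ and $D_{21}^T$ have full column rank.
\end{description}

A \emph{hysteresis covering} consists of closed sets $\cP_1,\dots,\cP_N$ with
union $\cP$, and switching surfaces $\cS_{ij}$ such that
\[
\partial\cP_i=\bigcup_j\cS_{ij},\qquad \cS_{ij}\subset\inte\cP_j .
\]
Interiors and boundaries are relative to $\cP$. Controller $i$ remains active
until $\rho$ reaches some $\cS_{ij}$, where controller $j$ takes over. If
several consecutive switches are needed at a corner, we count them as one.
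Lemma~\ref{lem:order} shows that this loses no generality.

The synthesis conditions of \cite[Theorem~1]{Wu26} ask for symmetric $C^1$
functions $R_i,S_i$ and levels $\gamma_i>0$ such that, for $\rho\in\cP_i$ and
$\nu\in\cV$,
\begin{align}
\mathcal N_R^T\begin{bmatrix}
\He\{AR_i\}-\partial_\nu R_i&\star&\star\\
C_1R_i&-\gamma_iI&\star\\
B_1^T&0&-\gamma_iI
\end{bmatrix}\mathcal N_R&<0,\label{eq:R}\\
\mathcal N_S^T\begin{bmatrix}
\He\{S_iA\}+\partial_\nu S_i&\star&\star\\
B_1^TS_i&-\gamma_iI&\star\\
C_1&0&-\gamma_iI
\end{bmatrix}\mathcal N_S&<0,\label{eq:S}\\
\begin{bmatrix}R_i&I\\ I&S_i\end{bmatrix}&>0,\label{eq:RS}
\end{align}
and such that for each $\rho\in\cS_{ij}$ some matrix $\hat\Delta_{ij}$ satisfies
\begin{equation}
\begin{bmatrix}
R_i&\star&\star&\star\\
I&S_i&\star&\star\\
R_i&I&R_j&\star\\
\hat\Delta_{ij}&S_j&I&S_j
\end{bmatrix}\ge0.\label{eq:bd}
\end{equation}
Here $\mathcal N_R$ and $\mathcal N_S$ are orthonormal bases of the kernels of
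$[B_2^T\ D_{12}^T\ 0]$ and $[C_2\ D_{21}\ 0]$. The $\mathcal L_2$ gain
certified by a solution is $\max_i\gamma_i$, which we call its \emph{level}.
By compactness, (\ref{eq:R})--(\ref{eq:RS}) survive small $C^1$ perturbations
of $R_i$ and $S_i$. In particular, a one-region solution may be taken smooth.

Let $\gamma_*$ be the infimal level for one region with unrestricted $R,S$.
A \emph{basis space} $\cB$ is a finite-dimensional space of smooth functions
on a neighborhood of $\cP$ that contains the constants. Let $\Gamma_N(\cB)$ be
the infimal level over all hysteresis coverings with at most $N$ regions and
all solutions whose $R_i,S_i$ have entries in $\cB$. Set
$\Gamma_\infty(\cB)=\inf_N\Gamma_N(\cB)$. For given $\cP$ and $\cV$, we call
$\cB$ \emph{complete} if $\Gamma_\infty(\cB)\le\gamma_*$ for every plant.

Our examples all have the form
\begin{equation}
\dot x=Ax+Bw_1+B_2u,\qquad z=\begin{bmatrix}Cx\\ u\end{bmatrix},\qquad
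y=C_2x+w_2.\label{eq:normal}
\end{equation}
They have $\gamma_*<\infty$, which implies (A2). By Schur complements,
(\ref{eq:R}) and (\ref{eq:S}) become
\begin{align}
\He\{AR_i\}-\partial_\nu R_i+\gamma_i^{-1}(R_iC^TCR_i+BB^T)-\gamma_iB_2B_2^T&<0,
\label{eq:ricR}\\
\He\{S_iA\}+\partial_\nu S_i+\gamma_i^{-1}(S_iBB^TS_i+C^TC)-\gamma_iC_2^TC_2&<0.
\label{eq:ricS}
\end{align}

We first eliminate the reset variable by a standard matrix completion.

\begin{lem}\label{lem:order}
Suppose (\ref{eq:RS}) holds for $i$ and $j$ at a point of $\cS_{ij}$. Then
(\ref{eq:bd}) is solvable at that point if and only if
\begin{equation}
R_i\le R_j\quad\text{and}\quad S_j\le S_i.\label{eq:order}
\end{equation}
\end{lem}

\begin{proof}
Testing (\ref{eq:bd}) on $(v,0,-v,0)$ and $(0,v,0,-v)$ gives (\ref{eq:order}).
Conversely, assume (\ref{eq:order}), and let $Y_i(a,b)$ be the quadratic form
in (\ref{eq:RS}). The form in (\ref{eq:bd}) takes the values
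\[
Y_i(a+c,b)+c^T(R_j-R_i)c\ge0,\qquad Y_j(c,b+e)+b^T(S_i-S_j)b\ge0
\]
at $(a,b,c,0)$ and $(0,b,c,e)$, respectively. The central block
$W=\left[\begin{smallmatrix}S_i&I\\ I&R_j\end{smallmatrix}\right]$ is positive
definite. With $\hat\Delta_{ij}=[S_j\ I]\,W^{-1}[I\ R_i]^T$, its Schur
complement is block diagonal. Both diagonal blocks are positive semidefinite
by the two inequalities above.
\end{proof}

Call a family of continuous scalar functions $f_i$ \emph{ordered} if
$f_j\le f_i$ on each $\cS_{ij}$, and define its \emph{envelope} by
\[
\underline f(\rho)=\min\{f_i(\rho):\rho\in\cP_i\}.
\]
For any solution and any fixed $v$, the families $v^TS_iv$ and $-v^TR_iv$ are
ordered.

\begin{lem}\label{lem:env}
Let $f_i$ be ordered. For every $\rho\in\cP$ there is an index $i$ with
$\rho\in\inte\cP_i$ and $f_i(\rho)=\underline f(\rho)$. The envelope is
continuous. If all $f_i$ are affine, it is concave.
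\end{lem}

\begin{proof}
Take a minimizing index $i$ at $\rho$. If $\rho\in\partial\cP_i$, then
$\rho\in\cS_{ij}$ for some $j$. This $j$ is also minimizing, and
$\rho\in\inte\cP_j$. This proves the first claim.

For such an index, $\underline f\le f_i$ near $\rho$ with equality at $\rho$,
so $\underline f$ is upper semicontinuous. It is lower semicontinuous because
the $\cP_i$ are closed and finite in number.

Suppose the $f_i$ are affine and, on some segment, $\underline f$ falls below
its chord $l$. Let $\rho$ be the first point of the segment at which
$\underline f-l$ is minimal, and choose $i$ as above. Along the segment, the
affine function $f_i-l$ has an interior local minimum at $\rho$, so it is
constant. Since $\underline f\le f_i$ near $\rho$, the minimum is also attained
before $\rho$, a contradiction.
\end{proof}

Call a point $c$ \emph{regular} for $\cB$ if the gradients $\nabla f(c)$,
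$f\in\cB$, span ${\bf R}^s$ and some $f\in\cB$ has a nondegenerate minimum at
$c$. The absence of regular points yields a minimum principle that is
independent of the covering.

\begin{lem}\label{lem:min}
Suppose the regular points are not dense in $\cP$. Then there are a point
$c\in\cP$ and a nonempty compact set $\Sigma\subset\cP\setminus\{c\}$ such that
\begin{equation}
\min_\Sigma\underline f\le\underline f(c)\label{eq:minprin}
\end{equation}
for every hysteresis covering and every ordered family in $\cB$.
\end{lem}

\begin{proof}
Choose an open ball $U\subset\cP$ without regular points. Let $\Phi$ be a map
whose components form a basis of $\cB$, and shrink $U$ so that $D\Phi$ has
constant rank on it.

If the rank is less than $s$, the constant rank theorem gives an arc on which
all functions in $\cB$ are constant. On this arc $\underline f$ is continuous
and has finitely many values, so it is constant. Let $c$ be one endpoint and
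let $\Sigma$ consist of the other.

If the rank is $s$, shrink $U$ so that some $\phi=(\phi_1,\dots,\phi_s)$ with
$\phi_k\in\cB$ is a coordinate system on $U$. Let $\Sigma$ be the boundary of a
closed ball in $U$ with center $c$. Suppose (\ref{eq:minprin}) fails. Then for
all small $t\in{\bf R}^s$, the function $\underline f-t^T\phi$ attains its
minimum over the ball at an interior point $\rho_t$. By Sard's theorem, we can
choose such a $t$ to be a regular value of each of the finitely many maps
$\nabla_\phi f_i$, where the gradient is taken in the coordinates $\phi$.
Every critical point of every $f_i-t^T\phi$ in $U$ is then nondegenerate. By
Lemma~\ref{lem:env}, one of these functions has a local minimum at $\rho_t$.
It belongs to $\cB$, so $\rho_t$ is regular, a contradiction.
\end{proof}

Conversely, a nondegenerate minimum lets us raise each $S_i$ toward the
boundary of its region, so that every switch lowers it.

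\begin{lem}\label{lem:build}
Let $S$ be a symmetric $C^1$ matrix function. Fix $d\ge1$, $\Lambda\ge1$ and
$E,h_0>0$. Suppose that for each $c\in\cP$ there are a smooth scalar function
$\psi_c$ and a smooth symmetric matrix function $T_c$ such that
\[
r^2\le\psi_c\le\Lambda r^2,\quad \|\nabla\psi_c\|\le2\Lambda r,\quad
\|T_c-S\|\le Er^{d+1},\quad\|\nabla(T_c-S)\|\le Er^d
\]
at all $\rho\in\cP$ with $r=\|\rho-c\|\le h_0$. Then for small $h$ there is a
hysteresis covering, independent of $S$, with $O(h^{-s})$ regions and centers
$c_i$, on which
\begin{equation}
S_i=T_{c_i}+4Eh^{d-1}\psi_{c_i}I\label{eq:build}
\end{equation}
satisfies $S_j\le S_i$ on $\cS_{ij}$. The $C^1$ distance between $S_i$ and $S$
on $\cP_i$ is $O(h^d)$, with a constant depending only on $E$ and $\Lambda$.
\end{lem}

\begin{proof}
Put $\theta=(2\Lambda)^{-1/2}<1$. Choose $O(h^{-s})$ centers in $\cP$ such that
every point of $\cP$ is within $\theta h$ of one of them. Let
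$\cP_i=\{\rho\in\cP:\|\rho-c_i\|\le h\}$, and on $\partial\cP_i$ switch to a
nearest center. On $\cS_{ij}$ we have $\|\rho-c_i\|=h$ and
$\|\rho-c_j\|\le\theta h$. Hence $\rho\in\inte\cP_j$ and
\[
S_i-S_j\ge\left[4E(1-\Lambda\theta^2)-2E\right]h^{d+1}I=0.
\]
The error estimate follows from the hypotheses with $r\le h$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:basis}
Fix $\cP$, $\cV$ and a basis space $\cB$.
\begin{enumerate}
\item[(a)] If the regular points are not dense in $\cP$, then for every $M>1$
there is a first-order plant with smooth coefficients for which
$\gamma_*\le2$ and $\Gamma_\infty(\cB)\ge M$. The lower bound persists if only
the $S_i$, or only the $R_i$, are restricted to $\cB$.
\item[(b)] If every point of $\cP$ is regular, then $\cB$ is complete.
\item[(c)] For every plant, each level above $\gamma_*$ is attained on some
hysteresis covering by
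\begin{equation}
R_i=R_i^0+\sum_{k=1}^s\rho_kR_i^k-K\|\rho\|^2I,\qquad
S_i=S_i^0+\sum_{k=1}^s\rho_kS_i^k+K\|\rho\|^2I,\label{eq:onescalar}
\end{equation}
with one scalar $K$ common to all regions. The least dimension of a complete
basis space is $s+2$.
\item[(d)] A translation-invariant basis space of functions on ${\bf R}^s$ is
complete if and only if one of its members has a nondegenerate minimum.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Take $c$ and $\Sigma$ from Lemma~\ref{lem:min}, and a smooth $g>0$ with
$g(c)=M$ and $g=1$ on $\Sigma$. In (\ref{eq:normal}) let
\[
A=0,\qquad B=B_2=\omega g,\qquad C=C_2=1/g,
\]
where $\omega>0$ is constant. With $\tilde R_i=R_i/(\omega g^2)$ and
$\tilde S_i=\omega g^2S_i$, conditions (\ref{eq:ricR}) and (\ref{eq:ricS}) read
\[
-\frac{\partial_\nu R_i}{\omega^2g^2}+\frac{\tilde R_i^2+1}{\gamma_i}<\gamma_i,
\qquad
g^2\partial_\nu S_i+\frac{\tilde S_i^2+1}{\gamma_i}<\gamma_i .
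\]
Condition (\ref{eq:RS}) says that $\tilde R_i>0$ and $\tilde R_i\tilde S_i>1$.
For one region, take $\tilde R=\tilde S=\sqrt2$ and level $2$. Both rate terms
equal $-2\sqrt2\,\partial_\nu g/(\omega g)$, which is below $1/2$ for large
$\omega$. Hence $\gamma_*\le2$.

Now take any solution of level $\gamma$ on any covering. Setting $\nu=0$ gives
$\tilde R_i,\tilde S_i<\gamma$, and then $\tilde R_i,\tilde S_i>1/\gamma$. If
the $S_i$ lie in $\cB$, then (\ref{eq:minprin}) gives
\[
\frac1{\omega\gamma}<\min_\Sigma\underline S\le\underline S(c)
<\frac{\gamma}{\omega M^2}.
\]
If the $R_i$ lie in $\cB$, the same argument for $-R_i$ gives
$-\omega\gamma<-\omega M^2/\gamma$. In either case $\gamma>M$.

(b) Let $R,S$ be a smooth one-region solution of level $\gamma>\gamma_*$. The
map $J_c:f\mapsto(f(c),\nabla f(c))$ from $\cB$ to ${\bf R}^{s+1}$ is onto for
every $c\in\cP$. Its pseudoinverse $J_c^+$, for a fixed inner product on $\cB$,
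is therefore continuous in $c$. Define $T_c$ by applying $J_c^+$ entrywise to
$(S(c),\nabla S(c))$. The $T_c$ have uniformly bounded second derivatives, so
they satisfy the hypotheses of Lemma~\ref{lem:build} with $d=1$.

Given $c_0\in\cP$, take $f\in\cB$ with a nondegenerate minimum at $c_0$ and
$f(c_0)=0$. The function $f-J_c^+J_cf$ vanishes with its gradient at $c$, and
it tends to $f$ in $\cB$ as $c\to c_0$. Its Hessian is thus uniformly positive
definite for $c$ and $\rho$ near $c_0$. A finite cover of $\cP$ and a rescaling
give functions $\psi_c\in\cB$ with uniform $\Lambda$ and $h_0$.

Apply Lemma~\ref{lem:build} to $S$ and to $-R$ with the same constants and the
same covering. The resulting matrices satisfy (\ref{eq:order}). For small $h$
they satisfy (\ref{eq:R})--(\ref{eq:RS}) at level $\gamma$, and
Lemma~\ref{lem:order} supplies the resets.

(c) In the last step use first-order Taylor polynomials for $T_c$, and
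$\psi_c=\|\rho-c\|^2$. Since $\psi_c-\|\rho\|^2$ is affine, (\ref{eq:build})
has the form (\ref{eq:onescalar}) with $K=4E$. So dimension $s+2$ suffices.
Conversely, a complete space has a regular point by (a). The constant $1$, $s$
functions with independent gradients at that point, and a function with a
nondegenerate minimum there are linearly independent.

(d) A finite-dimensional translation-invariant space is closed under
differentiation. If $f\in\cB$ has a nondegenerate minimum at $c$, the gradients
of its partial derivatives span ${\bf R}^s$ at $c$. Then $c$ is regular, and by
translation every point is regular. If there is no such $f$, no point is
regular. Now apply (b) and (a).
\end{proof}

The number of basis functions alone does not decide completeness. The $2^s$
multi-affine monomials fail because their Hessians have zero diagonal.
Harmonic polynomials up to any fixed degree fail because their Hessians have
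zero trace. A finite set of monomials closed under taking divisors is complete
exactly when it contains every $\rho_k^2$.

The parametrization (\ref{eq:onescalar}) is linear in $K$, so synthesis remains
convex. If the one-region solution has a constant $R$, the construction can
keep $R_i=R$. This preserves the choice made in \cite{Wu26} to avoid measuring
$\dot\rho$.

We next describe what the affine basis does achieve for $s=1$. A \emph{chain}
is a hysteresis covering by intervals $\cP_i=[a_{i-1},b_i]$ whose overlaps
$[a_i,b_i]$, $1\le i<N$, have positive length and are pairwise disjoint.
The coverings used in the case study of \cite{Wu26} are chains.

\begin{thm}\label{thm:affine}
Let $s=1$.
\begin{enumerate}
\item[(a)] If a one-region solution of level $\gamma$ has $R$ convex and $S$
concave, then affine $R_i,S_i$ attain level $\gamma$ on chains with arbitrarily
short overlaps.
\item[(b)] Suppose affine $R_i,S_i$, with slopes of norm at most $L$, attain
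level $\gamma$ on a chain with overlaps of length at most $\delta$. Then there
are continuous piecewise-affine functions $R$ and $S$, convex and concave
respectively, that satisfy (\ref{eq:R})--(\ref{eq:RS}) at level $\gamma$ up to
an error $O(L\delta)I$, except at their breakpoints. The implied constant
depends only on the plant.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Extend $S$ by its tangents at the ends of $\cP$, mollify, and subtract a
small multiple of $\rho^2I$. Treat $-R$ in the same way. We may thus assume
that $R,S$ are smooth with $R''>0$ and $S''<0$. Place centers $c_i$ at spacing
$3h/2$, including both ends of $\cP$, and use intervals of radius $h$. Let
$R_i,S_i$ be the tangents at $c_i$. Then
\[
S_i(\rho)=S(\rho)-\tfrac12S''(\rho)(\rho-c_i)^2+O(h^3).
\]
A switching point is at distance $h$ from the old center and $h/2$ from the new
one. There $S_i-S_j=-\frac38h^2S''(\rho)+O(h^3)\ge0$ for small $h$, and likewise
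$R_i\le R_j$. The $C^1$ errors are $O(h)$, so (\ref{eq:R})--(\ref{eq:RS}) hold
as well.

(b) Let $S=S_i$ on the part of $\cP_i$ outside the overlaps. On $[a_i,b_i]$ let
$S$ be the chord from $S_i(a_i)$ to $S_{i+1}(b_i)$. Its slope is
\[
G_i=S_i'+\frac{S_{i+1}(b_i)-S_i(b_i)}{b_i-a_i}
=S_{i+1}'+\frac{S_{i+1}(a_i)-S_i(a_i)}{b_i-a_i}.
\]
By (\ref{eq:order}), $S_{i+1}'\le G_i\le S_i'$. Hence $S$ is concave and
$\|G_i\|\le L$. On the overlap, $S$ is within $2L\delta$ of both $S_i$ and
$S_{i+1}$. For $\nu\ge0$ we have $\nu G_i\le\nu S_i'$, and we compare with
(\ref{eq:S}) for $S_i$. For $\nu\le0$ we have $\nu G_i\le\nu S_{i+1}'$, and we
compare with (\ref{eq:S}) for $S_{i+1}$. In both cases the error is
$O(L\delta)$. The same construction for $-R_i$ gives (\ref{eq:R}), and the
bounds on the values give (\ref{eq:RS}).
\end{proof}

Thus, for bounded slopes and short overlaps, affine design on a chain amounts
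to single-PDLF design with $R$ convex and $S$ concave. If the $R_i$ are
constant, (\ref{eq:order}) forces them all to coincide.

From degree two onward the shape restriction disappears, and we can ask how
many regions a given accuracy requires.

\begin{thm}\label{thm:rate}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] Suppose $\gamma_*<\infty$ and the nonstrict versions of
(\ref{eq:R})--(\ref{eq:RS}) have a one-region $C^{d+1}$ solution at level
$\gamma_*$. Then $\Gamma_N(\Pi_d)\le\gamma_*+O(N^{-d/s})$ as $N\to\infty$.
\item[(b)] For $\cP=[0,1]$ and $\cV=[-1,1]$ there are a first-order plant
satisfying this hypothesis and a constant $k_d>0$ such that
$\Gamma_N(\Pi_d)\ge\gamma_*+k_dN^{-d}$ for all $N$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Combine the nonstrict solution, with weight $1-t$, and a smooth strict
solution of level $\gamma_*+1$, with weight $t\in(0,1]$. The LMIs are jointly
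affine in $(R,S,\gamma)$. The combination therefore has level $\gamma_*+t$ and
margin at least $mt$, for a fixed $m>0$. Its $C^{d+1}$ norm is bounded
independently of $t$. Apply Lemma~\ref{lem:build} to its $S$ and $-R$, with
Taylor polynomials of degree $d$ and $\psi_c=\|\rho-c\|^2$. The LMIs change by
$O(h^d)$, which is absorbed if $t$ is a large enough multiple of $h^d$. Since
$O(h^{-s})$ regions are used, the claim follows.

(b) Define
\[
S_*=1+\frac{\rho^d}{d}-\frac{\rho^{d+1}}{d+1},\qquad
p=S_*-\frac{4\rho^2}{S_*},\qquad q=S_*+\frac{4\rho^2}{S_*}.
\]
The derivative $S_*'=\rho^{d-1}(1-\rho)$ is nonnegative and vanishes at both
endpoints. Also $1\le S_*\le7/6$, $p(0)=q(0)=1$ and $p(1)<0$. In
(\ref{eq:normal}) take
\[
A=-\tfrac12(S_*'/S_*+q),\qquad B=1,\qquad C=2\rho,\qquad B_2=C_2=0.
\]
Condition (\ref{eq:ricS}) at level $\gamma$ becomes
\begin{equation}
\frac{|S'|}{S}+\frac1\gamma\left(S+\frac{4\rho^2}{S}\right)
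<\frac{S_*'}{S_*}+q,\label{eq:scalar}
\end{equation}
and (\ref{eq:ricR}) is the same inequality for $1/R$. The pair
$(R,S)=(1/S_*,S_*)$ is a nonstrict solution at level $1$. For any $\gamma>1$,
the pair $(\lambda/S_*,S_*)$ is a strict solution if $\lambda>1$ is close to
$1$. Hence $\gamma_*\le1$.

Now let $S$ be either the function $S$ of a one-region solution of level
$\gamma$, or the envelope of the $S_i\in\Pi_d$ of an $N$-region solution of
level $\gamma$. Distinct polynomials agree at only finitely many points, and
the envelope is continuous. Away from those points it therefore coincides
locally with some $S_i$ such that $\rho\in\cP_i$. So in both cases $S$ is
positive and Lipschitz and satisfies (\ref{eq:scalar}) almost everywhere. It
satisfies (\ref{eq:scalar}) without the term $|S'|/S$ everywhere.

Put $\ell=\log(S/S_*)$ and $\epsilon=\log\gamma$. From $e^t\ge1+t$ we get
$\gamma^{-1}(S+4\rho^2/S)\ge q+p\ell-q\epsilon$. Using this in
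(\ref{eq:scalar}), in the interior and at the two endpoints, gives
\[
r:=q\epsilon-p\ell-\ell'\ge0\ \text{ a.e.},\qquad
\ell(0)\le\epsilon,\qquad \ell(1)\ge-k\epsilon,
\]
where $k=q(1)/|p(1)|$. Let $\mu(\rho)=\exp\int_0^\rho p$. Integrating
$(\mu\ell)'=\mu(q\epsilon-r)$ yields
\[
\int_0^1\mu r+\big(\epsilon-\ell(0)\big)+\mu(1)\big(\ell(1)+k\epsilon\big)
=\epsilon\left(1+k\mu(1)+\int_0^1\mu q\right).
\]
The three terms on the left are nonnegative. Hence $\epsilon\ge0$, which proves
$\gamma_*=1$, and each term is $O(\epsilon)$. The differential equation then
gives $\max|\ell|+\int|\ell'|=O(\epsilon)$. Since
$S'-S_*'=S_*'(e^\ell-1)+S_*e^\ell\ell'$, there is a constant $K_d$, depending
only on $d$, with
\begin{equation}
\int_0^1|S'-S_*'|\le K_d\,\epsilon\qquad\text{whenever }\epsilon\le1.
\label{eq:L1}
\end{equation}

In the $N$-region case, partition $[0,1]$ into sets $E_1,\dots,E_N$, of
measures $e_i$, with $S'=S_i'$ almost everywhere on $E_i$. The polynomial
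$S_i'-S_*'$ is monic of degree $d$. The real points within $e_i/(4d)$ of one of
its roots have measure at most $e_i/2$. At all other points its modulus is at
least $(e_i/(4d))^d$. By convexity,
\[
\int_0^1|S'-S_*'|\ge\frac1{2(4d)^d}\sum_{i=1}^Ne_i^{d+1}\ge\frac1{2(4dN)^d}.
\]
With (\ref{eq:L1}), this gives
$\gamma-1\ge\epsilon\ge\min\{1,(2K_d)^{-1}(4dN)^{-d}\}$.
\end{proof}

\section{Gyroscopic Case Study}
\label{sec:case}

The plants in Theorem~\ref{thm:basis}(a) depend nonlinearly on $\rho$. This
section shows that the loss can be infinite even when the parameter enters
only through a term of gyroscopic form in the state matrix.

\subsection{Plant Model}

We use the speed range $\cP=[300,2000]$ of \cite{Wu26} and one of its rate
bounds, $\cV=[-50,50]$. The plant is constructed for the present purpose and is
not the bearing model of that paper. In (\ref{eq:normal}) let
\begin{equation}
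A(\rho)=F(\rho)-9I,\quad
F(\rho)=\begin{bmatrix}0&-\rho&0\\ \rho&0&280\\ 0&280&0\end{bmatrix},\quad
B=C=I,\quad B_2=100I,\quad C_2=\eta I,\label{eq:gyro}
\end{equation}
where $\eta\ge0$ is the sensor gain. The coefficient of $\rho$ is
skew-symmetric. The symmetric coupling makes the plant unstable at rest, and
rotation stabilizes it on $\cP$.

Put $\alpha=\rho+280$, $\beta=\rho-280$, $v_\pm=(1,0,\pm1)^T$ and
$v_0=(0,1,0)^T$. Then
\[
Fv_+=\alpha v_0,\qquad Fv_-=\beta v_0,\qquad
Fv_0=-\tfrac12(\beta v_++\alpha v_-).
\]
Hence $F^3=-\alpha\beta F$. At the half period $\tau=\pi/\sqrt{\alpha\beta}$ we
have $e^{F\tau}=I+2F^2/(\alpha\beta)$, so
\begin{equation}
e^{F\tau}v_+=-\frac\alpha\beta\,v_-,\qquad
e^{F\tau}v_-=-\frac\beta\alpha\,v_+.\label{eq:half}
\end{equation}

\subsection{Attainable and Unattainable Levels}

\begin{thm}\label{thm:gyro}
Consider the plant (\ref{eq:gyro}) with any $\eta\ge0$.
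\begin{enumerate}
\item[(a)] Level $9$ is attained on one region with $R$ constant and $S$ of
degree two.
\item[(b)] On every hysteresis covering, every solution of
(\ref{eq:R})--(\ref{eq:bd}) with affine $S_i$ and arbitrary $R_i$ satisfies
$\eta\max_i\gamma_i>1$. For $\eta=0$ there is no such solution. Both statements
remain true if $\cV$ is reduced to $\{0\}$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Take $R=115I$ and
\[
S=\frac1{45600}\begin{bmatrix}
\rho^2+280^2&0&560\rho\\
0&\rho^2-280^2&0\\
560\rho&0&\rho^2+280^2
\end{bmatrix}.
\]
The product $SF$ is skew-symmetric, so $\He\{SA\}=-18S$. The matrix $45600\,S$
has the constant eigenvectors $v_+,v_0,v_-$, with eigenvalues
$\alpha^2,\alpha\beta,\beta^2$. Since $20\le\beta<\alpha\le2280$,
\[
\tfrac1{114}I\le S\le114I,\qquad 0\le S'\le\tfrac1{10}S.
\]
The left side of (\ref{eq:ricS}) is at most $-13S+(S^2+I)/9$. This is negative
definite because $114+1/114<117$. Since $\He\{A\}\le542I$, condition
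(\ref{eq:ricR}) follows from $115\cdot542+(115^2+1)/9<9\cdot100^2$. Finally,
$S>R^{-1}$ gives (\ref{eq:RS}).

(b) Suppose $\eta\gamma_i\le1$ for all $i$. Then (\ref{eq:ricS}) with $\nu=0$
gives $\He\{S_iA\}<0$ on $\cP_i$. For each frozen $\rho$, the function
\[
V(x,\rho)=\min\{x^TS_i(\rho)x:\rho\in\cP_i\}
\]
is therefore nonincreasing along $\dot x=A(\rho)x$. Write
$V_\pm(\rho)=V(v_\pm,\rho)$. At $\rho=350$ we have $\alpha/\beta=9$ and half
period $\tau_1=\pi/210$. At $\rho=560$ we have $\alpha/\beta=3$ and half period
$\tau_2=\pi/(280\sqrt3)$. By (\ref{eq:half}),
\begin{equation}
81e^{-18\tau_1}V_-(350)\le V_+(350),\qquad
\tfrac19e^{-18\tau_2}V_+(560)\le V_-(560).\label{eq:flow}
\end{equation}
The functions $V_\pm$ are positive on $[300,2000]$, and they are concave by
Lemmas~\ref{lem:order} and~\ref{lem:env}. Concavity on $[300,560]$ and on
$[350,2000]$ gives
\begin{equation}
V_-(560)\le\tfrac{260}{50}V_-(350),\qquad
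V_+(350)\le\tfrac{1650}{1440}V_+(560).\label{eq:concave}
\end{equation}
Multiplying the four inequalities in (\ref{eq:flow}) and (\ref{eq:concave})
yields
\[
9e^{-18(\tau_1+\tau_2)}\le\tfrac{143}{24}<6.
\]
But $18(\tau_1+\tau_2)<18(0.015+0.007)=0.396<\log(3/2)$, so the left side
exceeds $6$. This is a contradiction.
\end{proof}

Table~\ref{tab:levels} compares four designs for this plant. The second row
applies the construction of Theorem~\ref{thm:basis}(c) to the solution just
found. The third row uses the piecewise-affine interpolant of the same $S$ on a
fine grid, with $R=115I$. On each interval the interpolant is $C^1$ close to
$S$, so (\ref{eq:R})--(\ref{eq:RS}) hold. At the shared endpoints
(\ref{eq:order}) holds with equality. For $\eta=0$, affine matrices are thus
feasible when the intervals only touch, and infeasible once the contact points
are widened into overlaps of any positive length.

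\begin{table}[htb]
\centering
\begin{tabular}{l|l|l}\hline
Form of $S_i$ & Regions & Certified level\\ \hline
degree two & one & $9$ is attained\\
affine plus $K\rho^2I$ & a fine hysteresis covering & $9$ is attained\\
affine & a fine partition without overlap & $9$ is attained\\
affine & any hysteresis covering & above $1/\eta$; none if $\eta=0$\\ \hline
\end{tabular}
\caption{Proved bounds on the certified $\mathcal L_2$ gain for the plant
(\ref{eq:gyro}).}
\label{tab:levels}
\end{table}

\section{Concluding Remarks}
\label{sec:conclusion}

Under hysteresis switching, adding regions does not always compensate for a
small common basis. The affine basis can lose an unbounded factor on all
coverings at once, while one additional scalar variable recovers the best
single-PDLF level in the limit. The lower bounds need only the inequality
$S_j\le S_i$ from the switching condition. It follows by evaluating a
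nonincreasing closed-loop quadratic Lyapunov function at zero controller
state. The bounds therefore apply to the reset-free hysteresis conditions of
\cite{LuW04} as well.

Several questions remain open. Theorem~\ref{thm:basis} does not decide basis
spaces whose regular points form a proper dense subset of $\cP$. It also does
not cover bases that change from region to region, or dwell-time conditions
that let the Lyapunov function increase at a switch. The order $N^{-d/s}$ is
proved sharp only for $s=1$. Finally, we have not determined how much the
affine basis loses on the magnetic bearing model of \cite{Wu26} itself.

\end{document}
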